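\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Monotone Power Has a Price:\\ A Cube-Root Law for Monte Carlo Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power of the usual Monte Carlo permutation test can fall when more permutations are sampled. We study the cost of removing this defect, allowing any valid test that uses only the comparisons between the observed and permuted statistics. Cost is the large-sample power loss relative to the full-group test, at any alternative whose limiting $p$-value density is nonincreasing with negative slope at the nominal level. If power must be nondecreasing in the budget in every testing problem, then at some budget $B\le N$ the loss exceeds that of the best fixed-budget test by a factor of order $N^{1/3}$, and this order is attained. When monotonicity is also required under sampling without replacement, we find the sharp constant. Merely limiting drops in power to $\delta$ multiplies the best large-budget loss by $(2+o(1))\delta^{-1}\log(1/\delta)$ as $\delta\to0$.
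\end{abstract}

\section{Introduction}

Since \citet{dwass1957}, permutation tests have usually been run with a budget of $B$ random permutations. Little power is sacrificed: at smooth alternatives, the loss relative to the full-group test is of order $1/B$ \citep{hall1989}. Along the aligned budgets $(B+1)\alpha\in\mathbb N$, power also increases with $B$ under a monotone likelihood ratio or a concave power function \citep{hope1968,jockel1986}.

Without such restrictions, monotonicity fails. \citet{rindt2021} observed this conditionally on the data. \citet{cha2026} proved that, in every non-degenerate problem, the unconditional power has infinitely many strict local maxima, and that each downward step is $O(B^{-1/2})$. They traced the effect to the integer rejection threshold, and suggested aligned budgets, randomization and sequential procedures. This leaves a natural question. Can a redesigned test have monotone power in every problem and still keep the $1/B$ loss?

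Tests with monotone power do exist. The anytime-valid procedures of \citet{fischer2024} and \citet{stoepker2024} can be run so that a rejection is never withdrawn, and they are the closest earlier constructions. In particular, \citet{fischer2024} give a rule that eventually rejects whenever the exact $p$-value is below a chosen constant smaller than $\alpha$. Earlier sequential tests aim to save computation or control resampling risk \citep{besag1991,fay2007,gandy2009}, and \citet{gandy2009} bounds from below the expected number of draws needed for the latter. We know of no earlier quantitative lower bound on the power loss forced by monotonicity itself.

The goal of this article is to answer the question in the negative, with matching bounds. We consider all valid rules based on the exceedance indicators, and evaluate them at a regular large-sample alternative (Assumption~\ref{ass}). We find the exact trade-off between the loss at one budget and the loss at an unlimited budget. We deduce that a monotone rule must be worse than the best fixed-budget test by a factor of order $N^{1/3}$ at some $B\le N$. Stopping rules attain this order. They attain the optimal constant among rules that are also monotone under sampling without replacement.

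Section~\ref{sec:setup} defines the class of rules. Section~\ref{sec:main} states the results, Section~\ref{sec:example} evaluates them for a Gaussian shift, and Section~\ref{sec:takeaways} draws practical conclusions. Proofs are in Appendix~\ref{sec:proofs}.

\section{Monte Carlo permutation tests and monotone rules}\label{sec:setup}

Throughout, $\alpha\in(0,1)$ is fixed and $\sigma^2=\alpha(1-\alpha)$. We write $x\vee y=\max(x,y)$, and $Z$ is a standard normal variable with distribution function $\Phi$.

\subsection{General rejection rules}

A \emph{problem} consists of a distribution for the data $\calX$, a finite group $\calG$ and a statistic $T$. For i.i.d.\ uniform $\pi_1,\pi_2,\ldots\in\calG$, put
\[
I_i=\1\{T(\calX^{\pi_i})\ge T(\calX)\},\qquad R_B=I_1+\cdots+I_B .
\]
Given $\calX$, the $I_i$ are i.i.d.\ Bernoulli with parameter $q(\calX)$, the exact permutation $p$-value.

A \emph{rule} is a sequence of functions $\psi_B:\{0,\ldots,B\}\to[0,1]$, the same in all problems. At budget $B$ it rejects with probability $\psi_B(R_B)$. This covers every test based on $I_1,\ldots,I_B$ and independent randomization: the indicators are exchangeable, so we may condition on $R_B$. The power is $\Pow(B)=\mE\,\phi_B(q(\calX))$, where
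\[
\phi_B(x)=\sum_{k=0}^B\psi_B(k)\binom Bk x^k(1-x)^{B-k}.
\]
We call $\beta_B=\int_0^1\phi_B=(B+1)^{-1}\sum_k\psi_B(k)$ the \emph{size}. A rule is \emph{valid} if $\Pow(B)\le\alpha$ for all $B$ whenever the law of $\calX$ is $\calG$-invariant.

\subsection{Monotonicity}

A rule is \emph{monotone} if $\Pow(B)\le\Pow(B+1)$ for all $B$ in every problem. It is \emph{strongly monotone} if this also holds, for $B+1<|\calG|$, when the $\pi_i$ are drawn without replacement from $\calG\setminus\{\mathrm{id}\}$. A \emph{stopping rule} rejects at budget $B$ when $\tau\le B$, where $\tau$ is a possibly randomized stopping time of the indicators.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] A valid rule has $\beta_B\le\alpha$ for all $B$. If every $\psi_B$ is nonincreasing, this condition implies validity under both sampling schemes.
\item[(ii)] A rule is monotone if and only if $\phi_B\le\phi_{B+1}$ on $[0,1]$ for all $B$. This already follows from monotonicity in the two-group Bernoulli experiments, with arbitrary group sizes, in which the treated group has the larger success probability.
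\item[(iii)] A rule is strongly monotone if and only if, for all $B$ and $0\le k\le B+1$,
\begin{equation}\label{eq:strong}
\psi_{B+1}(k)\ge \frac{k}{B+1}\psi_B(k-1)+\Bigl(1-\frac{k}{B+1}\Bigr)\psi_B(k),
\end{equation}
where terms of weight zero are omitted. Every stopping rule is strongly monotone.
\end{enumerate}
\end{proposition}

\paragraph{Random thresholds.}
We say that a rule has \emph{threshold} $W\in[0,1]$ at budget $B$ if $\phi_B(x)=\mP(W\ge x)$ for $x\in(0,1]$. Its size is then $\mE W$. The main example is
\[
\psi_B^\beta(k)=\min\{1,((B+1)\beta-k)_+\},
\]
the randomized Monte Carlo test of size $\beta$ \citep{racine2007}. When $(B+1)\beta\in\mathbb N$, it is the usual test. Its threshold $W_{B,\beta}$ is the order statistic $U_{(K)}$ of $B$ uniform variables. Here $U_{(0)}=0$, $U_{(B+1)}=1$, and $K$ is an independent unbiased rounding of $(B+1)\beta$ to an adjacent integer. This is the beta representation used by \citet{jockel1986}.

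\section{The price of monotone power in $B$}\label{sec:main}

The obstruction is as follows. After $B$ draws, a test cannot distinguish values of $q(\calX)$ within about $B^{-1/2}$ of $\alpha$. If its size is close to $\alpha$, it therefore spends part of that size on values above $\alpha$. A monotone rule can never take this part back. It must either hold size in reserve now or remain inaccurate later.

To measure the effect, consider a sequence of problems in which $q(\calX)$ converges in distribution to a law $F$ as the sample size grows. This limit is always taken before any limit in the budget.

\begin{assumption}[Regular alternative]\label{ass}
$F$ has a nonincreasing density $f$ on $(0,1)$, and $f$ is differentiable at $\alpha$ with $f'(\alpha)<0$.
\end{assumption}

The assumption implies $f(\alpha)>0$. The full-group test has limiting power $F(\alpha)$. Since $\phi_B$ is continuous, a rule has limiting \emph{loss}
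\begin{equation}\label{eq:loss}
L(B)=F(\alpha)-\int_0^1\phi_Bf
=f(\alpha)(\alpha-\beta_B)+\int_0^1|\1_{[0,\alpha]}-\phi_B|\,|f-f(\alpha)| .
\end{equation}
For a threshold $W$, the loss equals $\ell(W)=F(\alpha)-\mE F(W)$. For a monotone rule, $L(B)$ decreases to a limit $L(\infty)$. Our benchmark is the smallest loss of any valid rule at budget $B$. By classical arguments, recalled in Appendix~\ref{sec:prelim}, it is
\begin{equation}\label{eq:bench}
L^*(B)=\ell(W_{B,\alpha})\sim \frac cB,\qquad c=\frac{\sigma^2|f'(\alpha)|}{2}.
\end{equation}

\paragraph{The trade-off between two budgets.}
For a threshold with $\mE W\le\alpha$, let $\overline W=W\vee w_0$, where $w_0\in[0,\alpha]$ is chosen so that $\mE\overline W=\alpha$. Passing from $W$ to $\overline W$ spends the unused size on the smallest $p$-values.

\begin{theorem}[Exact trade-off]\label{thm:frontier}
Under Assumption~\ref{ass}, fix $B\ge1$ and $\beta\in[0,\alpha]$, and let $W=W_{B,\beta}$.
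\begin{enumerate}
\item[(i)] A valid monotone rule satisfies $L(B)\ge\ell(W)$ if $\beta_B\le\beta$, and $L(\infty)\ge\ell(\overline W)$ if $\beta_B\ge\beta$.
\item[(ii)] For each $\eta>0$, some valid stopping rule has $L(B)=\ell(W)$ and $L(\infty)\le\ell(\overline W)+\eta$.
\end{enumerate}
\end{theorem}

The trade-off has a simple Gaussian form. The derivative of $v\mapsto\Var(Z\vee v)$ is $2\Phi(v)\{v-\mE(Z\vee v)\}<0$, so this variance takes each value in $(0,1)$ exactly once.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, fix $v\in\mathbb R$. As $B\to\infty$, the infimum of $L(B)$ over valid monotone rules with $L(\infty)\le\Var(Z\vee v)\,L^*(B)$ is
\[
(1+o(1))\,\frac{\sigma f(\alpha)\,\mE(Z\vee v)}{\sqrt B}.
\]
\end{corollary}

Thus, if a monotone rule is ever to improve on $L^*(B)$ by even one percent, its loss at budget $B$ must be at least of order $B^{-1/2}$ instead of $B^{-1}$.

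\paragraph{All budgets at once.}
Define the worst-case inefficiency up to budget $N$, and its natural scale, by
\[
\rho_N(\psi)=\max_{1\le B\le N}\frac{L(B)}{L^*(B)},\qquad
r_N=\Bigl(\frac N{\gamma^2}\Bigr)^{1/3},\qquad \gamma=\frac{\sigma|f'(\alpha)|}{f(\alpha)} .
\]
Without a monotonicity requirement, the rule $(\psi_B^\alpha)_{B\ge1}$ has $\rho_N=1$.

\begin{theorem}[Cube-root law]\label{thm:cube}
Under Assumption~\ref{ass}, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] The infimum of $\rho_N$ over valid monotone rules lies between $(0.7-o(1))r_N$ and $(1+o(1))r_N$.
\item[(ii)] The infimum of $\rho_N$ over valid strongly monotone rules is $(1+o(1))r_N$. So is the infimum over valid stopping rules.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
Up to lower-order adjustments given in the proof, the rule attaining (ii) rejects as soon as
\[
R_B\le\Bigl(\alpha-\frac{\sigma^2}{2a}\Bigr)B-a,\qquad a=\frac\sigma2(\gamma N)^{1/3}.
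\]
This is a one-sided sequential probability ratio boundary \citep{wald1945}; \citet{fay2007} use related boundaries for Monte Carlo tests. Knowledge of $\gamma$ matters only for the constant. With $a=N^{1/3}$, the same proof gives $\rho_N=O(N^{1/3})$ for every $F$ satisfying Assumption~\ref{ass}. We have not determined the best constant in (i).
\end{remark}

\paragraph{Bounded drops.}
Single steps of the usual power curve are small, but they accumulate. The usual test has $\phi_B(\alpha)\to1/2$, whereas $\phi_N(x)\to0$ for every $x>\alpha$. So from any large budget, aligned or not, its power can fall by nearly $1/2$.

Call a rule \emph{$\delta$-monotone} if $\Pow(N)\ge\Pow(B)-\delta$ for all $B<N$ in every problem. Let $\kappa(\delta)$ be the infimum of $\limsup_{B\to\infty}L(B)/L^*(B)$ over valid $\delta$-monotone rules.

\begin{theorem}[Price of bounded drops]\label{thm:delta}
Under Assumption~\ref{ass}, $\kappa(\delta)\ge\Phi^{-1}(1-\delta)^2/\delta$ for every $\delta\in(0,1/2)$. Moreover,
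\[
\kappa(\delta)\sim\frac{2\log(1/\delta)}{\delta}\qquad\text{as }\delta\to0 .
\]
\end{theorem}

\section{A concrete example}\label{sec:example}

Take $n$ observations from $N(\mu\sqrt{2/n},1)$ and $n$ from $N(0,1)$, with $\mu>0$, and let $T$ be the difference in means. By the permutation central limit theorem \citep{hoeffding1952}, $q(\calX)$ converges in distribution to $1-\Phi(Z+\mu)$. Hence
\[
F(x)=\Phi(\Phi^{-1}(x)+\mu),\qquad f(x)=\exp\{-\mu\Phi^{-1}(x)-\mu^2/2\},
\]
and Assumption~\ref{ass} holds. For $\alpha=0.05$ and $\mu=2$, we have $F(\alpha)\approx0.639$, $f(\alpha)\approx3.63$, $c\approx1.67$ and $\gamma\approx4.23$.

\paragraph{Case 1: Keeping the usual test at one budget.}
Suppose a valid monotone rule agrees with the usual test at budget $999$. Then $\phi_{999}(x)=\mP(\mathrm{Binomial}(999,x)\le49)$, which vanishes to order $950$ at $x=1$. For $B\le949$, the polynomial $\phi_B$ has smaller degree and lies between $0$ and $\phi_{999}$, so it is zero. For $B\ge999$, we have $\phi_B\ge\phi_{999}$ and $\int\phi_B\le\alpha=\int\phi_{999}$, so $\phi_B=\phi_{999}$. The rule has no power up to budget $949$, and gains none after budget $999$.

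\paragraph{Case 2: Leaving room to improve.}
The following numbers are leading asymptotic terms, not finite-budget bounds. At $B=9999$, the usual test loses about $1.7\times10^{-4}$. Suppose a monotone rule must eventually cut this loss to the fraction $\Var(Z\vee0)\approx0.34$. Corollary~\ref{cor} puts its best loss at $B=9999$ at about $3.2\times10^{-3}$, which the best fixed-budget test achieves with about $530$ permutations. For $N=10^6$, the factor in Theorem~\ref{thm:cube} is $r_N\approx38$.

\section{Main takeaways}\label{sec:takeaways}

Our bounds concern efficiency, and the absolute losses can be small. They apply to tests that see only the exceedance indicators and must behave well in every problem. Within that scope, there are three messages.

\begin{itemize}
\item The drops found by \citet{cha2026} cannot be eliminated while keeping a loss of order $1/B$. If the budget can be fixed in advance, their recommendation of an aligned budget is optimal at regular alternatives.
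\item If power must never decrease, a stopping rule achieves the optimal order $N^{1/3}$. Allowing rejections to be withdrawn improves the asymptotic constant by at most $30\%$. It gives no improvement if monotonicity must also hold without replacement.
\item Approximate monotonicity restores the rate $1/B$, but with a large constant. Limiting drops to $0.05$ multiplies the asymptotic loss by at least $54$.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

We write $V_n\Rightarrow_2V$ if $V_n$ converges to $V$ in distribution and the $V_n^2$ are uniformly integrable. Constants $C$ depend only on $F$ and $\alpha$.

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
(i) Let the data be $n$ i.i.d.\ continuous observations, let $\calG$ be all permutations, and let $T$ be the first observation. Then $q(\calX)$ is uniform on $\{1/n,\ldots,1\}$, and letting $n\to\infty$ gives $\beta_B\le\alpha$.

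Conversely, under invariance and either sampling scheme, $\mP(R_B\le k)\le(k+1)/(B+1)$ for all $k$ \citep{hemerik2018}. Hence $\mE\psi_B(R_B)\le\beta_B$ for nonincreasing $\psi_B$.

(ii) Sufficiency is clear. For necessity, take one treated unit with success probability $1$ and $n$ controls with success probability $x\in(0,1)$. Let $T$ count treated successes. Then $q(\calX)$ is the pooled success fraction, which tends to $x$. So $\Pow(B)\to\phi_B(x)$ for every $B$. The endpoints follow by continuity.

(iii) For exchangeable indicators, the right side of \eqref{eq:strong} is $\mE[\psi_B(R_B)\mid R_{B+1}=k]$. This proves sufficiency. For a stopping rule, it equals $\mP(\tau\le B\mid R_{B+1}=k)\le\psi_{B+1}(k)$.

For necessity, fix a binary vector of length $B+2$ with first entry $1$ and exactly $k$ further ones. Let $\calG$ be the cyclic shifts and $T$ the first entry. Without replacement, the two sides of \eqref{eq:strong} are $\Pow(B+1)$ and $\Pow(B)$.
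\end{proof}

In every rule constructed below, changing an indicator from $1$ to $0$ never lowers the rejection probability. A uniformly random $k$-subset can be coupled inside a uniformly random $(k+1)$-subset, so each $\psi_B$ is nonincreasing. Validity therefore reduces to $\beta_B\le\alpha$.

\subsection{Preliminaries on thresholds}\label{sec:prelim}

Put $H(w)=\int_\alpha^w\{f(\alpha)-f(x)\}\,dx$. By Assumption~\ref{ass}, $H(w)>0$ for $w\ne\alpha$, and $H(w)\sim|f'(\alpha)|(w-\alpha)^2/2$ as $w\to\alpha$. As $H$ is bounded, $H(w)\le C(w-\alpha)^2$ on $[0,1]$. By definition,
\begin{equation}\label{eq:ell}
\ell(W)=f(\alpha)(\alpha-\mE W)+\mE H(W).
\end{equation}

\begin{lemma}\label{lem:floor}
\begin{enumerate}
\item[(a)] Let $W$ be a threshold. Suppose $\phi:[0,1]\to[0,1]$ has $\int_0^1\phi\le\alpha$ and $\int_x^1\phi\ge\mE(W-x)_+$ for all $x\in[0,1]$. Then $F(\alpha)-\int\phi f\ge\ell(\overline W)$.
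\item[(b)] If $b_n\to\infty$ and $V_n=b_n(W_n-\alpha)\Rightarrow_2V$, then $b_n^2\,\mE H(W_n)\to|f'(\alpha)|\,\mE V^2/2$.
\item[(c)] If in addition $\mE V<0$ and $V$ has a positive density on $\mathbb R$, then $b_n^2\,\ell(\overline W_n)\to|f'(\alpha)|\,\mE[(V\vee v)^2]/2$, where $v$ solves $\mE(V\vee v)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $x=0$ shows that $\overline W=W\vee w_0$ is defined. Now $\mE\min(\overline W,x)$ equals $x$ for $x\le w_0$, and equals $\alpha-\mE(W-x)_+$ for $x\ge w_0$. In both cases it is at least $\int_0^x\phi$. Each level set $\{f>y\}$ is an interval starting at $0$. Integrating over $y$ therefore gives $\int\phi f\le\mE F(\overline W)$.

(b) The variables $b_n^2H(W_n)$ converge in distribution to $|f'(\alpha)|V^2/2$ and are bounded by $CV_n^2$.

(c) We have $b_n(\overline W_n-\alpha)=V_n\vee v_n$ with $\mE(V_n\vee v_n)=0$. The nondecreasing functions $x\mapsto\mE(V_n\vee x)$ converge pointwise to the strictly increasing function $\mE(V\vee x)$. Hence $v_n\to v$ and $V_n\vee v_n\Rightarrow_2V\vee v$. Apply (b) and \eqref{eq:ell}.
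\end{proof}

We next recall the Neyman--Pearson argument of \citet{hope1968}. Let $g\ge0$ be nonincreasing and integrable, and let $Y_k$ be the $(k+1)$th smallest of $B+1$ uniform variables. Then
\begin{equation}\label{eq:beta}
\int_0^1\phi_Bg=\frac1{B+1}\sum_{k=0}^B\psi_B(k)\,\mE g(Y_k),
\end{equation}
and $\mE g(Y_k)$ is nonincreasing in $k$. At a given size, the sum is largest when the smallest values of $k$ are filled first. Thus
\begin{equation}\label{eq:NP}
\int_0^1\phi_Bg\le\mE\int_0^{W_{B,\beta_B}}g .
\end{equation}
Also, $W_{B,\beta}$ is stochastically increasing in $\beta$. For fixed $y$, the binomial central limit theorem and Hoeffding's inequality give
\begin{equation}\label{eq:clt}
\frac{\sqrt B}{\sigma}\bigl(W_{B,\,\alpha-\sigma y/\sqrt B}-\alpha\bigr)\Rightarrow_2Z-y .
\end{equation}
Taking $g=f$ and $y=0$ proves \eqref{eq:bench}. Since $L^*(B)=\mE H(W_{B,\alpha})>0$ for each $B$, we also have $\inf_BBL^*(B)>0$.

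\subsection{Proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(i) The first claim follows from \eqref{eq:NP} with $g=f$. For the second, subtract \eqref{eq:NP} with $g=\1_{[0,x]}$ from $\beta_B$. For $N\ge B$, this gives
\[
\int_x^1\phi_N\ge\int_x^1\phi_B\ge\mE(W_{B,\beta_B}-x)_+\ge\mE(W-x)_+ .
\]
Lemma~\ref{lem:floor}(a) now gives $L(N)\ge\ell(\overline W)$.

(ii) If $\beta=\alpha$, allow rejection only at time $B$, using $\psi_B^\alpha$. Otherwise $\overline W=W\vee w_0$ with $\mP(W<w_0)>0$. Choose $w\in(0,w_0)$ with $\ell(W\vee w)<\ell(\overline W)+\eta$. Then $\mE(W\vee w)<\alpha$.

Reject at time $B$ using $\psi_B^\beta$, or at one later time $N$ if $R_N\le wN$. As $N\to\infty$, we have $\phi_N(x)\to\mP(W\vee w\ge x)$ for $x\ne w$. By dominated convergence, the rule is valid and has the required loss when $N$ is large.
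\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $m(v)=\mE(Z\vee v)>0$ and $\beta(v)=\alpha-\sigma m(v)/\sqrt B$. By \eqref{eq:ell}, \eqref{eq:clt} and Lemma~\ref{lem:floor},
\begin{equation}\label{eq:gauss}
\ell(W_{B,\beta(v)})\sim\frac{\sigma f(\alpha)m(v)}{\sqrt B},\qquad
\ell(\overline W_{B,\beta(v)})\sim\frac{c\,\Var(Z\vee v)}{B}.
\end{equation}
Let $v'<v$. For large $B$, Theorem~\ref{thm:frontier}(i) and the constraint on $L(\infty)$ force $\beta_B<\beta(v')$. Then \eqref{eq:loss} gives $L(B)\ge\sigma f(\alpha)m(v')/\sqrt B$.

For $v'>v$ and large $B$, Theorem~\ref{thm:frontier}(ii) gives a rule that meets the constraint and has $L(B)=\ell(W_{B,\beta(v')})$. Let $v'\to v$ from both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

For $a>0$ and $u\in(0,1)$, the \emph{line rule} stops at the first $j$ with $R_j\le uj-a$. Using one sequence of i.i.d.\ uniform variables, put $R_j(x)=\#\{i\le j:U_i<x\}$. The line rule has threshold
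\[
W_B^{a,u}=\sup\{x\in[0,1]:R_j(x)\le uj-a\text{ for some }j\le B\},\qquad\sup\emptyset=0 .
\]
Note that $W_B^{a,u}=0$ for $B<a/u$.

\begin{lemma}\label{lem:line}
Write $W_B=W_B^{a,u}$.
\begin{enumerate}
\item[(a)] For $y>0$, $\mP(W_B>u+y)\le e^{-8ay}$. If $w=u-a/B\ge0$, then
\[
\mP(W_B<w-y)\le e^{-2By^2},\qquad \mP(W_B>w+y)\le e^{-2By^2}\vee e^{-4ay}.
\]
Consequently $\|W_B-(u-a/B)_+\|_{L^2}\le B^{-1/2}+a^{-1}$ for all $B$.
\item[(b)] Let $a\to\infty$, $u=\alpha+h/a$ with $h$ fixed, and $B/a^2\to t\in(0,\infty)$. With $\xi$ standard exponential and independent of $Z$,
\[
a(W_B-\alpha)\Rightarrow_2h-\frac1t+\frac{\sigma^2}2\xi+\frac\sigma{\sqrt t}Z .
\]
\item[(c)] Let $a\to\infty$ and $u=\alpha-\sigma^2/(2a)$. For fixed $t$, we have $\alpha-\mE W_B=(1+o(1))\,a/B$ uniformly over $a/u\le B\le ta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x\in[0,1]$ and $\theta>0$, Hoeffding's lemma shows that $\exp\{\theta(xj-R_j(x))-\theta^2j/8\}$ is a supermartingale. If $R_j(x)\le uj-a$, its logarithm is at least
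\[
\theta a+\{\theta(x-u)-\theta^2/8\}j .
\]
Ville's inequality with $x=u+y$ and $\theta=8y$ gives the first bound. This also gives the third bound when $y\ge2a/B$, since then $w+y\ge u+y/2$.

For $y<2a/B$, take $x=w+y$ and $\theta=4y$. The coefficient of $j$ is $2y(y-2a/B)<0$, so the displayed expression is at least $2By^2$ for $j\le B$. This completes the third bound.

If $W_B<w-y$, then $R_B(w-y)>Bw$, so Hoeffding's inequality gives the second bound. Integrating the tails yields $\mE(W_B-w)^2\le1/B+1/(8a^2)$.

(b) Let $x=\alpha+y/a$. By Donsker's theorem for triangular arrays, $(uj-R_j(x))/a$ at time $j=\lfloor sa^2\rfloor$ converges to a Brownian motion $S_s$ with drift $h-y$ and variance $\sigma^2$. Hence $\mP(W_B\ge x)\to\mP(\max_{s\le t}S_s\ge1)$.

Given $S_t=z<1$, the Brownian bridge reaches $1$ with probability
\[
\exp\{-2(1-z)/(\sigma^2t)\}=\mP(z+t\sigma^2\xi/2\ge1).
\]
The limit is therefore $\mP\{(h-y)t+\sigma\sqrt tZ+t\sigma^2\xi/2\ge1\}$, as claimed. The tail bounds in (a) give uniform integrability.

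(c) It suffices to consider sequences with $B/a^2\to t'\in[0,t]$. If $t'>0$, part (b) gives $a(\alpha-\mE W_B)\to1/t'$. If $t'=0$, part (a) gives $|\alpha-\mE W_B-a/B|=O(B^{-1/2}+a^{-1})=o(a/B)$.
\end{proof}

The next lemma says that a rule which spends its size at least as early as a line rule wastes at least as much on large $p$-values. The induction follows the stochastic-order method for killed processes used in free-boundary and inverse first-passage problems \citep{demasi2019,klump2024}.

\begin{lemma}\label{lem:compare}
If a strongly monotone rule has $\beta_B\ge\mE W_B^{a,u}$ for all $B\le M$, then $\int_x^1\phi_M\ge\mE(W_M^{a,u}-x)_+$ for all $x\in[0,1]$.
\end{lemma}

\begin{proof}
Give the Bernoulli parameter a uniform prior. Then $R_B$ is uniform on $\{0,\ldots,B\}$. It is a Markov chain whose kernel $P_B$ moves $k$ to $k+1$ with probability $(k+1)/(B+2)$, and otherwise stays at $k$.

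Set $\psi_0=0$ and $\nu_B(k)=(1-\psi_B(k))/(B+1)$. Define $\nu_B^*$ likewise for the line rule. Condition \eqref{eq:strong} says exactly that $\nu_{B+1}\le\nu_BP_B$. For the line rule, $\nu^*_{B+1}$ is the restriction of $\nu_B^*P_B$ to $k>u(B+1)-a$.

We claim that $\nu_B[k,\infty)\le\nu_B^*[k,\infty)$ for all $k$ and all $B\le M$. Equivalently, $\nu_B(g)\le\nu_B^*(g)$ for all nonnegative nondecreasing $g$. This holds at $B=0$. Suppose it holds at $B<M$. Since $g(k)\le P_Bg(k)\le g(k+1)$, the kernel preserves such functions. So for $k>u(B+1)-a$,
\[
\nu_{B+1}[k,\infty)\le(\nu_BP_B)[k,\infty)\le(\nu_B^*P_B)[k,\infty)=\nu_{B+1}^*[k,\infty).
\]
For the remaining $k$, the tail carries all the mass of $\nu_{B+1}^*$, so
\[
\nu_{B+1}^*[k,\infty)=1-\mE W_{B+1}^{a,u}\ge1-\beta_{B+1}\ge\nu_{B+1}[k,\infty).
\]
This proves the claim.

Apply it at $B=M$ with $g(k)=\mP(Y_k>x)$, where $Y_k$ is as in \eqref{eq:beta}. Then $\nu_M(g)=1-x-\int_x^1\phi_M$ and $\nu_M^*(g)=1-x-\mE(W_M^{a,u}-x)_+$.
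\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $a=(\sigma/2)(\gamma N)^{1/3}$, so that
\begin{equation}\label{eq:scale}
r_N=\frac{f(\alpha)a}{c}=\frac{N\sigma^2}{4a^2}.
\end{equation}
For the lower bounds, suppose that along a sequence $N\to\infty$ there are valid rules with $\rho_N\le\lambda r_N$. Fix $\lambda'>\lambda$. By \eqref{eq:loss}, \eqref{eq:bench} and \eqref{eq:scale}, for large $N$,
\begin{equation}\label{eq:constraints}
\alpha-\beta_B\le\frac{\lambda'a}{B}\quad(a\le B\le N),\qquad L(N)\le\frac{\lambda'c\sigma^2}{4a^2}.
\end{equation}

\medskip\noindent\emph{Lower bound for monotone rules.}
Fix $v$ and take $B=\lceil\{\lambda'a/(\sigma m(v))\}^2\rceil$, which lies in $[a,N]$ for large $N$. The first inequality in \eqref{eq:constraints} gives $\beta_B\ge\alpha-\sigma m(v)/\sqrt B$. By Theorem~\ref{thm:frontier}(i) and \eqref{eq:gauss},
\[
L(N)\ge(1-o(1))\,\frac{c\,\Var(Z\vee v)\,\sigma^2m(v)^2}{\lambda'^2a^2}.
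\]
Comparing with \eqref{eq:constraints} and letting $\lambda'\downarrow\lambda$ yields $\lambda^3\ge4m(v)^2\Var(Z\vee v)$. Now
\[
m(v)=v\Phi(v)+\Phi'(v),\qquad\mE[(Z\vee v)^2]=v\,m(v)+1-\Phi(v).
\]
At $v=0.7$, these give $m(v)>0.8428$ and $\Var(Z\vee v)>0.1215$. Hence $\lambda^3>0.345$, and so $\lambda>0.7$.

\medskip\noindent\emph{Lower bound for strongly monotone rules.}
Suppose $\lambda<\lambda'<1$. Fix $t>0$, and put $M=\lfloor ta^2\rfloor$ and $u_1=\alpha-\sigma^2/(2a)$. For large $N$, we have $M\le N$ and $\beta_B\ge\mE W_B^{a,u_1}$ for all $B\le M$. Indeed, the right side is zero for $B<a/u_1$. For the other $B$, use \eqref{eq:constraints} and Lemma~\ref{lem:line}(c).

Since $\phi_N\ge\phi_M$, Lemmas~\ref{lem:compare} and~\ref{lem:floor}(a) give $L(N)\ge\ell(\overline{W_M^{a,u_1}})$. By Lemmas~\ref{lem:line}(b) and~\ref{lem:floor}(c),
\[
\liminf a^2L(N)\ge\frac{|f'(\alpha)|}{2}\,\mE[(V_t\vee v_t)^2],\qquad
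V_t=\frac{\sigma^2}2(\xi-1)+\frac\sigma{\sqrt t}Z-\frac1t,
\]
where $\mE(V_t\vee v_t)=0$.

The nonnegative variable $(V_t\vee v_t)-V_t$ has mean $1/t$. Hence $V_t\vee v_t\to\sigma^2(\xi-1)/2$ in $L^1$ as $t\to\infty$. Fatou's lemma gives $\liminf a^2L(N)\ge|f'(\alpha)|\sigma^4/8=c\sigma^2/4$. This contradicts \eqref{eq:constraints}.

\medskip\noindent\emph{Construction for the upper bound.}
Fix $t>0$, keep $M$ and $u_1$ as above, and put $u_2=u_1+2/(ta)$ and $u_0=\alpha-a^{-1/4}$. For $i=1,2$, let rule $i$ reject at the first $j\le M$ with
\[
R_j\le(u_ij-a)\vee(u_0j-\sqrt a),
\]
and make no new rejection after time $M$. At $B\le M$, its threshold is $W_B^{a,u_i}\vee W_B^{\sqrt a,u_0}$.

The second line is negligible at time $M$. For large $a$, Lemma~\ref{lem:line}(a) gives
\[
\mP\bigl(W_M^{\sqrt a,u_0}>\alpha-\tfrac12a^{-1/4}\bigr)\le e^{-4a^{1/4}},\qquad
\mP\bigl(W_M^{a,u_i}<\alpha-\tfrac12a^{-1/4}\bigr)\le e^{-M/(8\sqrt a)}.
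\]
Both bounds are $o(a^{-2})$. So the thresholds of rules 1 and 2 at time $M$, centered at $\alpha$ and multiplied by $a$, converge in the sense $\Rightarrow_2$ to $V_t$ and $V_t+2/t$. These limits have means $-1/t$ and $1/t$. Both have second moment $(\sigma^2/2+1/t)^2$.

For large $N$, the two final sizes therefore lie on opposite sides of $\alpha$. Choose between the rules by an initial coin toss, weighted so that the final size is exactly $\alpha$. The result is a valid stopping rule. We bound its loss in three ranges.

For $M\le B\le N$, \eqref{eq:ell} and Lemma~\ref{lem:floor}(b) give
\[
L(B)=L(M)\sim\frac{c\sigma^2}{4a^2}\Bigl(1+\frac{2}{\sigma^2t}\Bigr)^2 .
\]
By \eqref{eq:scale}, $L(B)/L^*(B)\le\{(1+2/(\sigma^2t))^2+o(1)\}\,r_N$.

For $a^{9/8}\le B\le M$, the rule rejects whenever the line rule $(a,u_1)$ does. By \eqref{eq:ell} and Lemma~\ref{lem:line}(a,c), uniformly in this range,
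\[
L(B)\le(1+o(1))\frac{f(\alpha)a}{B}+O\Bigl(\frac{a^2}{B^2}+\frac1B+\frac1{a^2}\Bigr)=(1+o(1))\frac{f(\alpha)a}B .
\]
Hence $L(B)/L^*(B)\le(1+o(1))r_N$.

For $B<a^{9/8}$, the rule rejects whenever the line rule $(\sqrt a,u_0)$ does. Since $\ell(W)\le C\,\mE|W-\alpha|$, Lemma~\ref{lem:line}(a) gives
\[
BL(B)=O\bigl(Ba^{-1/4}+\sqrt a+\sqrt B\bigr)=O(a^{7/8}).
\]
As $\inf_BBL^*(B)>0$, the ratio in this range is $o(r_N)$.

Letting $N\to\infty$ and then $t\to\infty$ proves the upper bound for stopping rules. By Proposition~\ref{prop}(iii), it also holds for the two larger classes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}}

\begin{proof}
As in Proposition~\ref{prop}(ii), a rule is $\delta$-monotone exactly when $\phi_N\ge\phi_B-\delta$ on $[0,1]$ for all $B<N$.

\medskip\noindent\emph{Lower bound.}
Put $z=\Phi^{-1}(1-\delta)>0$. We may assume $L(B)=O(1/B)$. Then \eqref{eq:loss} gives $\alpha-\beta_B=O(1/B)$. It also shows that $\phi_N\to0$ almost everywhere on $(\alpha,1)$ along a subsequence. By continuity, $\phi_B\le\delta$ on $[\alpha,1]$ for every $B$.

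Since $\phi_B(\alpha)\le\delta$, the Neyman--Pearson lemma and the central limit theorem give, for each $h>0$,
\[
\phi_B(\alpha-\sigma h/\sqrt B)\le\Phi(h-z)+o(1).
\]
Let $A_B=\int_\alpha^1\phi_B=\int_0^\alpha(1-\phi_B)-(\alpha-\beta_B)$. By Fatou's lemma,
\[
\liminf_{B\to\infty}\frac{\sqrt B}\sigma A_B\ge\int_0^\infty\Phi(z-h)\,dh=\mE(z-Z)_+\ge z .
\]
The weight $f(\alpha)-f$ is nondecreasing on $(\alpha,1)$. Among functions with values in $[0,\delta]$ and integral $A_B$, the weighted integral is therefore smallest for $\delta\,\1_{[\alpha,\,\alpha+A_B/\delta]}$. Thus \eqref{eq:loss} gives
\[
L(B)\ge\delta H(\alpha+A_B/\delta)\ge(1-o(1))\,\frac{z^2}{\delta}\cdot\frac cB .
\]

\medskip\noindent\emph{Upper bound.}
Fix $\eta\in(0,1)$. Put $p=(1-\eta)\delta$, define $y>0$ by $\Phi(-y)=\eta\delta/2$, and let $y'=y(1-p)/p$. Never reject at budgets below a large $B_0$. For $B\ge B_0$, use
\[
\psi_B=(1-p)\,\psi_B^{\alpha-\sigma y/\sqrt B}+p\,\psi_B^{\alpha+\sigma y'/\sqrt B}.
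\]
This test has size $\alpha$, so the rule is valid. By \eqref{eq:clt}, its threshold satisfies $\sqrt B(W_B-\alpha)/\sigma\Rightarrow_2V$. Here $V$ is distributed as $Z-y$ with probability $1-p$, and as $Z+y'$ otherwise. Since $V$ is continuous, P\'olya's theorem gives
\[
\phi_B(x)=\mP\{V\ge\sqrt B(x-\alpha)/\sigma\}+o(1)\quad\text{uniformly in }x .
\]

For $x\ge\alpha$, the leading term is at most $p+\Phi(-y)<\delta$. For $x<\alpha$, it is nondecreasing in $B$. So the rule is $\delta$-monotone when $B_0$ is large enough. By Lemma~\ref{lem:floor}(b),
\[
\frac{L(B)}{L^*(B)}\to\mE V^2=1+\frac{y^2(1-p)}p .
\]
As $\delta\to0$, both $y^2$ and $z^2$ are asymptotic to $2\log(1/\delta)$. Letting $\eta\to0$ afterwards completes the proof.
\end{proof}

\end{document}
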